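\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{High-rank Gaussian integrals on classical symmetric spaces\\
(a short proof of the variational formula)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
This note is about the integrals
$$
Z(\sigma)=\int_M e^{-d^2(x,x_o)/2\sigma^2}\,\mathrm{vol}(dx)
\hspace{1.5cm}
z(\sigma)=\int_{T_{x_o}M} e^{-\Vert v\Vert^2/2\sigma^2}\,dv
$$
on a classical irreducible symmetric space $M$ of non-compact type. The first normalises the Riemannian Gaussian distribution on $M$~\cite{shbv}, and is related to Chern-Simons matrix models~\cite{santilli}. The second is its flat counterpart. Up to a constant factor, polar coordinates turn $Z(\sigma)$ into an integral $Z_{\mathfrak a}(\sigma)$ in $r$ variables, $r$ being the rank of $M$. The main result of Said~\cite{said} (Proposition 4) is the variational formula
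$$
\lim_{r\to\infty}\frac{1}{r^2}\log Z_{\mathfrak a}(\sigma)=-\inf_\mu I(\mu)
$$
for an explicit energy $I$, defined on probability measures on $\mathbb R$. Here $M$ runs through one classical family, with $t=r\sigma^2$ and the normalisation of the metric held fixed (and, for the Grassmann families with parameters $p\le q$, the ratio $q/p$ as well). The purpose of this note is to give a short elementary proof of this formula, in all of its cases. The proof also gives an error term $O(\log r/r)$.

The proof in~\cite{said} follows the method of Johansson~\cite{johansson} and Deift~\cite{deift} (Chapter 6). It constructs a compactly supported minimiser of $I$, proves convergence of discrete minima by a tightness argument, shows that smoothing the minimiser changes its energy little, and applies Jensen's inequality. Limits of this kind also follow from large deviation principles~\cite{bag}\cite{agz}. A particularly economical treatment is that of Garc\'ia-Zelada~\cite{garcia}, building on~\cite{dlr}. It uses Prokhorov's theorem, lower semicontinuity and the variational formula for entropy, and it leaves the smoothing step as a hypothesis to be verified for each kernel.

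None of these tools is needed below. The one idea is that, if ordered points $a_1\le\ldots\le a_n$ are moved to
$$
b_i\in\left[\,a_i+\frac{i}{n^2}\,,\;a_i+\frac{i+1}{n^2}\,\right]
$$
then no gap becomes smaller. Integrating over the product of these intervals bounds $Z_{\mathfrak a}$ from below. Testing $I$ on the uniform distribution on their union bounds the integrand of $Z_{\mathfrak a}$ from above. The displacement only costs a small change in the coefficient of the Gaussian weight, and $\inf I$ is a concave function of that coefficient.

The closest precedents are two. Ma\"ida and Maurel-Segala~\cite{maida} push ordered points apart and then smear them, in order to prove concentration around the equilibrium measure (see also~\cite{bgk}, Section 3.4). Ben Arous and Guionnet~\cite{bag} obtain their lower bound by adding ordered perturbations to the quantiles of a measure (see also~\cite{agz}, Section 2.6). In addition, the selection of a good configuration by averaging is classical in the theory of Fekete points~\cite{saff}, and is used in~\cite{said}. The simplification here is that a single construction, applied to an arbitrary configuration, gives both bounds directly in terms of the number $\inf I$. No minimiser, and no limit of measures, is ever considered.

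Section~\ref{sec:background} writes the integrals in coordinates, and Section~\ref{sec:limit} states the variational formula (Proposition~\ref{prop:main}). Section~\ref{sec:cones} recovers from it the closed-form limits of~\cite{said}, for complex spaces, cones and domains, with one constant corrected (Proposition~\ref{prop:closed}). The proofs are in Section~\ref{sec:proofs}. That of Proposition~\ref{prop:main} is entirely contained in Paragraph~\ref{subsec:main}.

\section{Gaussian integrals}\label{sec:background}
Let $\mathfrak a$ be a Cartan subspace for $M$, and $\Delta_+$ a set of positive restricted roots, with multiplicities $m_\lambda$. By the polar integration formulas~\cite{helgasonbis} (Chapter I, Section 5), $Z(\sigma)$ and $z(\sigma)$ are equal to one and the same constant times
\begin{equation}\label{eq:polar}
Z_{\mathfrak a}(\sigma)=\int_{\mathfrak a}e^{-\Vert a\Vert^2/2\sigma^2}\prod_{\lambda\in\Delta_+}|\sinh\lambda(a)|^{m_\lambda}\,da
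\hspace{1cm}
z_{\mathfrak a}(\sigma)=\int_{\mathfrak a}e^{-\Vert a\Vert^2/2\sigma^2}\prod_{\lambda\in\Delta_+}|\lambda(a)|^{m_\lambda}\,da
\end{equation}
In the standard coordinates, $\Vert a\Vert^2=c\,|a|^2$, where $|a|^2=\sum a_i^2$ and $c>0$ fixes the scale of the metric. The measure $da$ is taken to be the Lebesgue measure associated with $|\cdot|$. Using $\Vert\cdot\Vert$ instead would multiply both integrals by $c^{r/2}$, which affects neither of the propositions below. The eleven classical families~\cite{helgason} (Chapter X, Table VI) lead to two types of integral.
\begin{itemize}
\item[--] Type $A$\,: for the root system $A_r$, $\mathfrak a$ is the hyperplane $\sum a_i=0$ of $\mathbb R^{r+1}$, and
\begin{equation}\label{eq:A}
Z_{\mathfrak a}(\sigma)=\int_{\mathfrak a}e^{-c|a|^2/2\sigma^2}\prod_{i<j}|\sinh(a_i-a_j)|^{\beta}\,da
\end{equation}
The cones of positive-definite $r\times r$ matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ give the same integral with $\mathfrak a=\mathbb R^r$. They will be included in type $A$.
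\item[--] Type $BC$\,: for the root systems $B_r$, $C_r$, $D_r$ and $(BC)_r$,
\begin{equation}\label{eq:BC}
Z_{\mathfrak a}(\sigma)=\int_{\mathbb R^r}e^{-c|a|^2/2\sigma^2}\prod_{i<j}|\sinh(a_i-a_j)\sinh(a_i+a_j)|^{\beta}\prod_i|\sinh a_i|^{\alpha}\,|\sinh 2a_i|^{\gamma}\,da
\end{equation}
where $\gamma=0$ for $B_r$, $\alpha=0$ for $C_r$, and $\alpha=\gamma=0$ for $D_r$.
\end{itemize}
Along each family, $\beta$ and $\gamma$ are constant. The multiplicity $\alpha$ is at most $4$, except in the Grassmann families, whose isometry groups are $\mathrm{SO}_o(p,q)$, $\mathrm{SU}(p,q)$ and $\mathrm{Sp}(p,q)$. For these, $r=p\le q$ and $\alpha=\beta(q-p)$.

\section{The high-rank limit}\label{sec:limit}
Put $\ell(x)=\log|\sinh x|$, fix $\delta\ge1$, and introduce the kernel
\begin{equation}\label{eq:L}
L(x,y)=\frac{\beta}{2}\times
\begin{cases}
\ell(x-y) & \text{in type } A\\
\ell(x-y)+\ell(x+y)+(\delta-1)\left(\ell(x)+\ell(y)\right) & \text{in type } BC
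\end{cases}
\end{equation}
Throughout, $\ell(0)=-\infty$, and terms with coefficient zero are omitted. The energy of a probability measure $\mu$ on $\mathbb R$ is
\begin{equation}\label{eq:I}
I(\mu)=\int\!\!\int\left[\frac{c}{4t}(x^2+y^2)-L(x,y)\right]\mu(dx)\mu(dy)
\end{equation}
This is the functional $I_A$ of~\cite{said} in type $A$, and the functional $I_{BC}$ in type $BC$. When $\delta=1$, the latter is called $I_C$. Their infima over all probability measures are denoted by $E_A$, $E_{BC}$ and $E_C$.

\begin{proposition}\label{prop:main}
Fix $c,t,\beta>0$, $\gamma\ge0$ and $\delta\ge1$. Then $E_A$, $E_{BC}$ and $E_C$ are finite. Moreover, as $r\to\infty$ with $\sigma^2=t/r$,
\begin{equation}\label{eq:main}
\frac{1}{r^2}\log Z_{\mathfrak a}(\sigma)=-E+O\!\left(\frac{\log r}{r}\right)
\end{equation}
in each of the following cases.
\begin{itemize}
\item[--] Type $A$\,: with $E=E_A$.
\item[--] Type $BC$, if $\alpha=\beta(\delta-1)r+\alpha_0$, where $\alpha_0\ge0$ stays bounded\,: with $E=E_{BC}$.
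\item[--] Type $BC$, if $\alpha\ge0$ stays bounded (in particular, for $C_r$ and $D_r$)\,: with $E=E_C$.
\end{itemize}
The same statements hold for $z_{\mathfrak a}(\sigma)$, if $\ell(x)=\log|x|$ is used in (\ref{eq:L}).
\end{proposition}

This contains all of Proposition 4 of~\cite{said}. The Grassmann families with $q=\delta p$ correspond to $\alpha_0=0$. The statement about $z_{\mathfrak a}$ requires no additional argument, and it replaces the Macdonald-Mehta integral and the Barnes function in the application which follows.

\section{Application to complex spaces, cones and domains}\label{sec:cones}
When $\alpha$ is bounded, the limit can be read off from the complex case, where all multiplicities equal $2$, by rescaling $\beta$. This strategy is that of~\cite{said}, and appears for cones in~\cite{heuveline}. Its outcome can be expressed through the single function
\begin{equation}\label{eq:F}
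F(t)=\frac{t}{12}+\int_0^1(1-x)\log\mathrm{sch}(tx/2)\,dx
\hspace{1.2cm}\mathrm{sch}(x)=\frac{\sinh x}{x}
\end{equation}

\begin{proposition}\label{prop:closed}
Let $c=4$, and fix $t,\beta>0$ and $\gamma\ge0$. In type $A$, put $h=\beta/2$. In type $BC$, put $h=\beta$ and assume that $\alpha\ge 0$ stays bounded. Then, with $\sigma^2=t/r$,
\begin{align}
\label{eq:ratio}
\lim_{r\to\infty}\frac{1}{r^2}\log\frac{Z_{\mathfrak a}(\sigma)}{z_{\mathfrak a}(\sigma)}&=h\,F(ht)\\
\label{eq:energy}
\lim_{r\to\infty}\frac{1}{r^2}\log Z_{\mathfrak a}(\sigma)&=h\left[F(ht)+\frac12\log\frac{ht}{4}-\frac34\right]
\end{align}
\end{proposition}

The ratio in (\ref{eq:ratio}) is equal to $Z(\sigma)/z(\sigma)$. The complex spaces have $h=1$ for $A_r$, and $h=2$ for $B_r$, $C_r$ and $D_r$. In the latter case, a change of variable gives
$$
2F(2t)=\frac t3+\frac12\int_0^2(2-x)\log\mathrm{sch}(tx/2)\,dx
$$
which is (16)--(18) of~\cite{said}. The cones have $h=\beta/2$, and (\ref{eq:ratio}) is then (40) of~\cite{said}, subject to the remark below. The domains with groups $\mathrm{Sp}(r,\mathbb R)$, $\mathrm{SU}(r,r)$ and $\mathrm{SO}^*(4r)$ have $h=\beta=1,2,4$, and (\ref{eq:energy}) is then (41) and (46) of~\cite{said}. As in that paper, no closed form is obtained for $\delta>1$.\\[0.1cm]
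\noindent\textbf{Remark\,:} formula (15) of~\cite{said}, for $A_r$, has the linear term $t/3$ where (\ref{eq:F}) has $t/12$. There, the norm of the sum of positive roots is computed from the coefficients $2(r+1-j)$, without first projecting them on the hyperplane $\sum a_j=0$. The value $t/12$ is derived in Paragraph~\ref{subsec:closed}, and agrees with the exact formula in~\cite{heuveline} (Proposition 3). The correction carries over to the cones. It has no bearing on the variational formula.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{subsec:main}
The third case is the second one with $\delta=1$, so only the first two are considered. The proof uses nothing about $\ell$ except that
\begin{equation}\label{eq:ell}
\ell \text{ is even and increasing on } [0,\infty),\qquad \log|x|\le\ell(x)\le|x|
\end{equation}
It therefore applies to $z_{\mathfrak a}$ as well as to $Z_{\mathfrak a}$. Assume $r\ge2$ and put $\kappa=c/2t$. The letter $C$ denotes positive constants which depend only on $\kappa,\beta,\gamma,\delta$ and the bound on $\alpha_0$.

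\subsubsection{Preliminaries}
For $s>0$, let
$$
I_s(\mu)=\int\!\!\int\left[\frac s2(x^2+y^2)-L(x,y)\right]\mu(dx)\mu(dy)
\hspace{1.2cm}
E(s)=\inf_\mu I_s(\mu)
$$
so that $E=E(\kappa)$. Since $L(x,y)\le C(|x|+|y|)$, the integrand is bounded below. Since $\ell(x)\ge\log|x|$, the uniform distribution on $[0,1]$ has finite energy. Thus $E(s)$ is finite. Being an infimum of affine functions of $s$, it is concave on $(0,\infty)$, hence locally Lipschitz. In particular,
\begin{equation}\label{eq:lip}
E(s)=E+O(1/r)\qquad\text{whenever } s=\kappa+O(1/r)
\end{equation}

Let $n\in\{r,r+1\}$ be the number of coordinates in (\ref{eq:A}) or (\ref{eq:BC}), and define
\begin{equation}\label{eq:calZ}
\mathcal Z=\int_{\mathbb R^n}e^{-\kappa r|a|^2+P(a)}\prod_{i=1}^n g(a_i)\,da
\hspace{1.2cm}
P(a)=\sum_{i\ne j}L(a_i,a_j)
\end{equation}
where the sum is over ordered pairs. In type $A$, $g=1$. In type $BC$, $g(x)=\exp\left[(\alpha_0+\beta(\delta-1))\,\ell(x)+\gamma\,\ell(2x)\right]$. In both types, (\ref{eq:ell}) gives
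\begin{equation}\label{eq:g}
\min\{|x|,1\}^C\le g(x)\le e^{C|x|}
\end{equation}
In type $BC$, and for the cones, $\mathcal Z=Z_{\mathfrak a}(\sigma)$. For $A_r$, $\mathcal Z=(\pi/\kappa r)^{1/2}Z_{\mathfrak a}(\sigma)$, because $P$ is invariant under translation along $(1,\ldots,1)$. So it is enough to prove (\ref{eq:main}) for $\mathcal Z$. Both bounds will come from the following lemma, which is proved afterwards.

\begin{lemma}\label{lem:box}
For each $a\in\mathbb R^n$, there is a box $B=S_1\times\ldots\times S_n$, whose sides are intervals of length $n^{-2}$, with the following properties.
\begin{enumerate}
\item[(a)] Every $b\in B$ satisfies $P(b)\ge P(a)$ and $|b|^2\le(1+1/n)|a|^2+8$.
\item[(b)] For each $i$, $g\ge n^{-C}$ on $S_i$, and the mean value of $L$ over $S_i\times S_i$ is at least $-C\log n$.
\end{enumerate}
\end{lemma}

\subsubsection{Lower bound}
Define $s$ by $s(n-1)=\kappa r(1+1/n)$. For any $\mu$, the mean of $s(n-1)|a|^2-P(a)$ under $\mu^{\otimes n}$ is $n(n-1)I_s(\mu)$. Taking $I_s(\mu)$ close to $E(s)$, one finds a point $a$ such that
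$$
s(n-1)|a|^2-P(a)\le n(n-1)E(s)+1
$$
By (a), every $b$ in the box of this point satisfies $\kappa r|b|^2-P(b)\le n(n-1)E(s)+1+8\kappa r$. Restrict the integral (\ref{eq:calZ}) to this box, whose volume is $n^{-2n}$, and bound $g$ by (b). This gives
\begin{equation}\label{eq:lower}
\log\mathcal Z\ge-n(n-1)E(s)-Cn\log n
\end{equation}

\subsubsection{Upper bound}
Define $s'$ by $s'(n+1)=\kappa(r-1)$. Given any $a\in\mathbb R^n$, let $b$ be uniformly distributed in its box, and let $\mu$ be the average of the uniform distributions on $S_1,\ldots,S_n$. Expanding $\mu\otimes\mu$, and using (b) for the $n$ diagonal terms,
$$
n^2\int x^2\,\mu(dx)=n\,\mathbb E|b|^2
\hspace{1.2cm}
n^2\int\!\!\int L(x,y)\,\mu(dx)\mu(dy)\ge\mathbb E P(b)-Cn\log n
$$
It now follows from (a) that
$$
n^2E(s')\le n^2I_{s'}(\mu)\le\kappa(r-1)|a|^2-P(a)+Cn\log n
$$
Hence, at every point $a$, the exponent in (\ref{eq:calZ}) is at most $-n^2E(s')+Cn\log n-\kappa|a|^2$. Since $\int e^{-\kappa x^2}g(x)\,dx\le C$ by (\ref{eq:g}), integration gives
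\begin{equation}\label{eq:upper}
\log\mathcal Z\le-n^2E(s')+Cn\log n
\end{equation}
Both $s$ and $s'$ are $\kappa+O(1/r)$. Therefore, (\ref{eq:lip}), (\ref{eq:lower}) and (\ref{eq:upper}) imply (\ref{eq:main}).\\[0.1cm]
\noindent\textbf{Proof of Lemma \ref{lem:box}\,:} both $P(a)$ and $|a|$ are invariant under permutations of the coordinates and, in type $BC$, under changes of their signs. One may thus assume that $a_1\le\ldots\le a_n$ and, in type $BC$, that $a_1\ge0$. Take
$$
S_i=\left[\,a_i+\frac{i}{n^2}\,,\;a_i+\frac{i+1}{n^2}\,\right]
$$
Each $b\in B$ is then of the form $a+u$, with $n^{-2}\le u_1\le\ldots\le u_n\le2/n$.

For $i<j$, one has $b_j-b_i\ge a_j-a_i\ge0$. In type $BC$, one also has $b_i\ge a_i\ge0$ and $b_i+b_j\ge a_i+a_j\ge0$. As $\ell$ is even and increasing on $[0,\infty)$, $P(b)\ge P(a)$ holds term by term. Moreover, $|b|^2\le(1+1/n)|a|^2+(1+n)|u|^2$ and $|u|^2\le4/n$. This proves (a).

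In type $BC$, all points of $S_i$ are at least $n^{-2}$. So, in either type, (\ref{eq:ell}) and (\ref{eq:g}) give
$$
g(x)\ge n^{-C}\qquad\text{and}\qquad L(x,y)\ge\frac\beta2\log|x-y|-C\log n\qquad\text{for } x,y\in S_i
$$
(recall that $g=1$ in type $A$). The mean value of $\log|x-y|$ over $S_i\times S_i$ is $-2\log n-3/2$. This proves (b), and completes the proof of Proposition~\ref{prop:main}.

\subsection{Proof of Proposition \ref{prop:closed}}\label{subsec:closed}
Let $\delta=1$, and write $E_\beta(t)$ and $e_\beta(t)$ for the infimum of (\ref{eq:I}), with $\ell(x)=\log|\sinh x|$ and $\ell(x)=\log|x|$ respectively. By Proposition~\ref{prop:main}, the limits (\ref{eq:ratio}) and (\ref{eq:energy}) exist, and equal $e_\beta(t)-E_\beta(t)$ and $-E_\beta(t)$. Taking the factor $\beta/2$ out of (\ref{eq:I}) shows that
\begin{equation}\label{eq:scaling}
E_\beta(t)=\frac\beta2\,E_2\!\left(\frac{\beta t}{2}\right)
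\hspace{1.2cm}
e_\beta(t)=\frac\beta2\,e_2\!\left(\frac{\beta t}{2}\right)
\end{equation}
These numbers do not depend on $\alpha$ or $\gamma$. They can therefore be computed from the root systems $A_r$ and $D_r$, with all $m_\lambda=2$. Put $\varepsilon=1$ for $A_r$ and $\varepsilon=2$ for $D_r$, so that $h=\varepsilon\beta/2$.

The calculation is the standard one, also used in~\cite{said}. Let $W$ be the Weyl group, $\rho$ the sum of the positive roots, $N$ their number, and $(\cdot,\cdot)$ the scalar product on $\mathfrak a^*$ dual to $\Vert\cdot\Vert$. Weyl's denominator formula~\cite{helgasonbis} (Chapter II, Page 268) states that
\begin{equation}\label{eq:weyl}
\prod_{\lambda\in\Delta_+}2\sinh\lambda(a)=\sum_{w\in W}(\det w)\,e^{(w\rho)(a)}
\end{equation}
Square this identity and integrate it against $e^{-\Vert a\Vert^2/2\sigma^2}$, whose total mass is $m=(\pi\sigma^2/2)^{r/2}$. The result is
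$$
4^NZ_{\mathfrak a}(\sigma)=m\sum_{w,w'\in W}(\det ww')\,e^{\sigma^2(\rho,\rho)+\sigma^2(w\rho,w'\rho)}
=m\,|W|\,e^{\sigma^2(\rho,\rho)}\sum_{w\in W}(\det w)\,e^{\sigma^2(w\rho,\rho)}
$$
A second use of (\ref{eq:weyl}) gives the first of the two formulas
\begin{equation}\label{eq:exact}
Z_{\mathfrak a}(\sigma)=m\,|W|\,e^{\sigma^2(\rho,\rho)}\prod_{\lambda\in\Delta_+}\frac{\sinh\left(\sigma^2(\lambda,\rho)\right)}{2}
\hspace{1.2cm}
z_{\mathfrak a}(\sigma)=m\,|W|\prod_{\lambda\in\Delta_+}\frac{\sigma^2(\lambda,\rho)}{2}
\end{equation}
The second follows from the first. Indeed, substituting $a=\sigma v$ in (\ref{eq:polar}) shows that $\sigma^{-r-2N}z_{\mathfrak a}(\sigma)$ is constant and, by dominated convergence, equal to the limit of $\sigma^{-r-2N}Z_{\mathfrak a}(\sigma)$ as $\sigma\to0$.

In coordinates, $(\tau,\tau')=\frac14\sum\tau_i\tau'_i$, provided that, for $A_r$, linear forms are represented by coefficients with sum zero. The coefficients of $\rho$ are $r+2-2i$ for $A_r$, and $2(r-i)$ for $D_r$. Hence,
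\begin{equation}\label{eq:rho}
(\rho,\rho)=\frac{\varepsilon^2r^3}{12}+O(r^2)
\end{equation}
The number $2(\lambda,\rho)$ equals $j-i$ for the root $a_i-a_j$, and $2r-i-j$ for the root $a_i+a_j$. It is always an integer $k$ with $1\le k\le\varepsilon r$. A given $k$ occurs $r+1-k$ times for $A_r$, and $\max\{r-k,0\}+\frac12\min\{k,2r-k\}+O(1)$ times for $D_r$. In both cases, this is $r-k/\varepsilon+O(1)$. Thus, for $\phi(x)=\log\mathrm{sch}(x)$ or $\phi(x)=\log(x/2)$,
\begin{equation}\label{eq:riemann}
\frac1{r^2}\sum_{\lambda\in\Delta_+}\phi\!\left(\sigma^2(\lambda,\rho)\right)
=\frac1r\sum_{k=1}^{\varepsilon r}\left(1-\frac{k}{\varepsilon r}\right)\phi\!\left(\frac{tk}{2r}\right)+O\!\left(\frac{\log r}{r}\right)
\;\longrightarrow\;\varepsilon\int_0^1(1-x)\,\phi(\varepsilon tx/2)\,dx
\end{equation}
For the second choice of $\phi$, the Riemann sums converge because $(1-x)\log x$ is monotone and integrable on $(0,1]$. Its integral is $-3/4$. Since $\log(m|W|)=O(r\log r)$, formulas (\ref{eq:exact})--(\ref{eq:riemann}) yield
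$$
e_2(t)-E_2(t)=\varepsilon F(\varepsilon t)
\hspace{1.2cm}
-e_2(t)=\varepsilon\left[\frac12\log\frac{\varepsilon t}{4}-\frac34\right]
$$
Together with (\ref{eq:scaling}), these give (\ref{eq:ratio}) and (\ref{eq:energy}).

\end{document}
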